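\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[width=6.25in,height=8.5in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\arcosh}{\operatorname{arcosh}}
\allowdisplaybreaks

\begin{document}
\title{\bf Local Minimax Rates for Functional Snippets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functional snippets carry direct information about a covariance function only on a band around its diagonal. In this paper, we ask how well the remaining part can be estimated near a given covariance function when no family of candidates is prescribed. The answer is an explicit index, a product of two penalized linear prediction errors. For Gaussian snippets with a fixed number of noisy measurements, the index is a local minimax lower bound at every continuous covariance function. At every infinitely differentiable covariance function it is attained, up to an arbitrarily small power of the sample size, by polynomial least squares with no constraint other than positive semidefiniteness. At analytic covariance functions the pointwise gap is polylogarithmic. We evaluate the index for several finite-rank covariance functions and for the squared exponential and Cauchy kernels. The last example shows that identifiability and bounded sequential compactness do not guarantee near-parametric rates.
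\end{abstract}

\section{Introduction}

Most methods of functional data analysis begin with an estimate of the covariance function $\gamma_0$ of a random process on an interval $\T=[0,1]$. When pairs of measurements from the same subject cover $\T^2$, smoothing provides such an estimate \citep{Yao2005,Li2010}. In many longitudinal studies, however, each of the $n$ subjects is followed for a period of length only $\delta<1$. The data are then called functional snippets. They describe $\gamma_0$ on the band $\T_\delta=\{(s,t)\in\T^2:|s-t|\le\delta\}$, and the rest has to be extrapolated.

The usual remedy is to restrict the candidates for $\gamma_0$. \citet{Descary2019} used analyticity and rank conditions, \citet{Zhang2022} assumed approximately low rank, \citet{LinWang2022} assumed a parametric correlation, and \citet{Delaigle2021} introduced a linear predictability condition. \citet{LWZ} proposed a common framework. They fit a tensor expansion in an analytic basis by penalized least squares within a family $\mathcal C$. The family is required to be $\T_\delta$-identifiable, meaning that its members differ on the band. It must also be bounded sequentially compact (BSC), meaning that $L^2$-bounded sequences have subsequences converging pointwise in $\mathcal C$. For smooth $\gamma_0$ they state a near-parametric rate, and they give no lower bound.

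We ask how far results of this kind can be improved. Can the family, the penalty and the analytic basis be dropped, and what is then the best rate? The answer depends strongly on $\gamma_0$, so we treat each $\gamma_0$ separately. Let $t-s>\delta$, and let $\rho_\epsilon(x\mid I)$ be the error of linearly predicting the process at $x$ from a window $I$, with a penalty of size $\sqrt\epsilon$ on the weights. The relevant quantity is
\[
\Delta_\epsilon(s,t)=\sup\rho_\epsilon(s\mid I)\,\rho_\epsilon(t\mid J),
\]
where $I$ and $J$ range over windows of length $\delta$ between $s$ and $t$, with $I$ starting no later than $J$.

We prove three statements about this index. First, for every continuous $\gamma_0$ there are two covariance functions that are within $\epsilon$ of $\gamma_0$ on the band and differ at $(s,t)$ by a multiple of $\Delta_\epsilon(s,t)$. With $\epsilon=n^{-1/2}$ this gives a local minimax lower bound for noisy Gaussian snippets. Second, \emph{every} covariance function within $\epsilon$ of $\gamma_0$ on the band is within a multiple of the index at $(s,t)$, if the index is computed with slightly shorter windows. Nothing is required of this function except positive semidefiniteness. Third, for infinitely differentiable $\gamma_0$, the estimator of \citet{LWZ} with the family and the penalty removed attains the lower bound up to an arbitrarily small power of $n$. The rates that occur include $n^{-1/2}$, $n^{-1/4}$ for a smooth covariance function of rank two, $n^{-1/2}\exp\{(c+o(1))\log n/\log\log n\}$ with an explicit $c$ for the squared exponential kernel, and an explicit smaller power of $1/n$ for the Cauchy kernel.

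The closest earlier work is that of \citet{WP2022}. For a domain made of finitely many overlapping diagonal squares, they parametrize all positive semidefinite completions of exact data, characterize uniqueness by vanishing Schur complements, and bound the error of a particular estimator of the canonical completion. Our first two statements can be read as a quantitative, entrywise version of their uniqueness criterion for inexact data. For matrices of a fixed size with a chordal pattern, the results of \citet{Sturm2000} and \citet{DPW2015} give an error bound of order $\sqrt\epsilon$ with a constant that depends on the matrix; see also \citet{Tanigawa2017}. The Cauchy kernel shows that no such universal exponent exists for covariance functions. We are not aware of earlier matching bounds that hold at every smooth $\gamma_0$.

Several of our tools are borrowed. The trade-off between prediction error and the $L^1$ norm of the weights appears in \citet{Delaigle2021}. Aligning overlapping blocks by rotations is the idea behind the algorithms of \citet{Bishop2014} and \citet{Zhang2022}. Measuring difficulty by a modulus of continuity at each parameter value follows \citet{Donoho1991} and \citet{Cai2015}. Power laws given by harmonic measure are familiar from the extrapolation of analytic functions \citep{Demanet2019,Grabovsky2020}.

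\section{Methodology}

We use the sampling model of \citet{LWZ}. The observations are the pairs $(T_{ij},Y_{ij})$ with
\[
Y_{ij}=X_i(T_{ij})+e_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,m,
\]
where $m\ge2$ is fixed and $|T_{ij}-T_{il}|\le\delta$. Subjects are independent and identically distributed. The processes, times and errors are mutually independent, and the errors are i.i.d.\ with mean zero. As in the covariance theory of that paper, the mean function is known, and we take it to be zero.

A covariance function is any symmetric positive semidefinite kernel on $\T^2$. Throughout, $\gamma_0$ is a fixed continuous covariance function and $X_0$ is a centered process with this covariance. We write $\|\cdot\|_\delta$ for the supremum norm on $\T_\delta$ and $\|\cdot\|_I$ for the supremum norm on an interval $I$. Let
\[
\mathcal N_\epsilon=\{\gamma:\ \gamma\text{ is a covariance function and }\|\gamma-\gamma_0\|_\delta\le\epsilon\},\qquad \epsilon_n=n^{-1/2}.
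\]

\subsection{Extrapolation Index}

For a closed interval $I\subset\T$, a point $x\in\T$ and $\epsilon>0$, the penalized prediction error is
\begin{equation}\label{eq:rho}
\rho_\epsilon(x\mid I)=\sqrt\epsilon+\inf_a\Big[\sd\Big\{X_0(x)-\sum_{y}a(y)X_0(y)\Big\}+\sqrt\epsilon\,\|a\|_1\Big].
\end{equation}
The infimum is over finitely supported weights $a$ on $I$, and $\|a\|_1=\sum_y|a(y)|$.

\begin{definition}
For $t-s>\delta$, the extrapolation index of $\gamma_0$ is
\[
\Delta_{\epsilon,\delta}(s,t)=\sup_{s<u\le v<t-\delta}\rho_\epsilon(s\mid[u,u+\delta])\;\rho_\epsilon(t\mid[v,v+\delta]).
\]
We omit $\delta$ when it is the snippet length, and we put $\Delta^*_\epsilon=\sup_{t-s>\delta}\Delta_\epsilon(s,t)$.
\end{definition}

The index is most easily computed from the unit ball of the reproducing kernel Hilbert space of $\gamma_0$,
\[
\B=\{h:\ h(\cdot)=\cov\{Z,X_0(\cdot)\}\text{ for some }Z\text{ with }\sd(Z)\le1\}.
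\]
Part (i) below is the standard duality of optimal recovery \citep{Micchelli1977}.

\begin{proposition}\label{prop:basic}
The following statements hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\rho_\epsilon(x\mid I)=\sqrt\epsilon+\max\{h(x):h\in\B,\ \|h\|_I\le\sqrt\epsilon\}$.
\item $\epsilon\le\Delta_\epsilon\le\Delta_{A\epsilon}\le A\Delta_\epsilon$ for all $A\ge1$.
\item If $A\ge1$ and both $\gamma$ and $A\gamma_0-\gamma$ are covariance functions, then the index of $\gamma$ is at most $A$ times that of $\gamma_0$.
\end{enumerate}
\end{proposition}

\subsection{Covariance Estimator}

Let $\boldsymbol\Phi_p=(\phi_1,\ldots,\phi_p)^\top$ consist of the first $p$ orthonormal Legendre polynomials on $\T$, and let $\gamma_{\mathbf C}(s,t)=\boldsymbol\Phi_p^\top(s)\mathbf C\boldsymbol\Phi_p(t)$. We study $\hat\gamma=\gamma_{\hat{\mathbf C}}$, where
\begin{equation}\label{eq:est}
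\hat{\mathbf C}=\mathop{\arg\min}_{\mathbf C\succeq0}\ \sum_{i=1}^n\sum_{j\ne l}\{Y_{ij}Y_{il}-\gamma_{\mathbf C}(T_{ij},T_{il})\}^2 .
\end{equation}
If the minimum is not attained, we set $\hat\gamma=0$. This is the estimator of \citet{LWZ} with zero penalty and with $\mathcal C$ equal to the set of all covariance functions, which is not $\T_\delta$-identifiable. The problem is convex, and solving it requires no knowledge of the index.

Let $\Pi_p$ be the $L^2$ projection onto the span of $\phi_1,\ldots,\phi_p$. We measure the approximation error by
\[
\kappa_p=\sup_{x\in\T}\sd\{X_0(x)-\Pi_pX_0(x)\}.
\]
Since $\sum_{k\le p}\phi_k^2\le p^2$, we have $\|\Pi_pf\|_\infty\le p\|f\|_\infty$. Hence $\kappa_p^2\le(1+p)^2\inf_{\mathbf C}\|\gamma_0-\gamma_{\mathbf C}\|_\infty$, with the infimum over all matrices. By the theorems of Jackson and Bernstein, $\kappa_p$ decays faster than every power of $p$ if $\gamma_0\in C^\infty(\T^2)$. It decays geometrically if $\gamma_0$ is analytic on a neighborhood of $\T^2$.

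\section{Theory}

We use the following conditions. The first is the design condition of \citet{LWZ}.

\begin{description}[labelwidth=1.2cm,leftmargin=1.4cm,align=left]
\item[A.1] Each subject has a reference time $R_i\in[\delta/2,1-\delta/2]$. Given $R_i$, the times $T_{ij}$ are i.i.d.\ on $[R_i-\delta/2,R_i+\delta/2]$. The density of $R_i$ and the conditional density of $T_{ij}$ lie between two positive constants on these intervals.
\item[A.2] $\sup_t\E X_1^4(t)+\E e_{11}^4\le M$ for a constant $M$.
\item[A.3] The processes and errors are Gaussian, and the error variance is a fixed $\sigma^2>0$.
\end{description}

Under A.3, $\prob_\gamma$ denotes the law of the data when the covariance function is $\gamma$. In that case A.2 holds with a common $M$ for all $\gamma\in\mathcal N_1$.

\subsection{Lower Bound}

A lower bound is more informative when its alternatives are regular. Fix an integer $r\ge0$ and a number $\zeta>0$, and let
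\[
\mathcal P_\epsilon=\{\gamma\in\mathcal N_\epsilon:\ \gamma\text{ is a polynomial of any degree and }\|\gamma-\gamma_0\|_{C^r(\T^2)}\le\zeta\}.
\]

\begin{theorem}\label{thm:lower}
Suppose $\gamma_0\in C^{2r}(\T^2)$. There is $c>0$, depending only on $r$, $\zeta$ and $\|\gamma_0\|_{C^{2r}}$, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $t-s>\delta$, then for all sufficiently small $\epsilon$ there are $\gamma_+,\gamma_-\in\mathcal P_\epsilon$ with
\[
\gamma_+(s,t)-\gamma_-(s,t)\ge c\,\Delta_\epsilon(s,t).
\]
\item If $r\ge1$, then for all sufficiently small $\epsilon$ there are $\gamma_+,\gamma_-\in\mathcal P_\epsilon$ with
$\|\gamma_+-\gamma_-\|_{L^2}\ge c\,\epsilon^{1/(2r)}\Delta_\epsilon^*$.
\end{enumerate}
\end{theorem}

The case $r=0$ covers every continuous covariance function. The statistical consequences are as follows.

\begin{corollary}\label{cor:lower}
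Assume A.1, A.3, $\gamma_0\in C^{2r}(\T^2)$ and $t-s>\delta$. There is $c>0$ such that the following statements hold for all large $n$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every estimator $\tilde\gamma$ satisfies
\[
\sup_{\gamma\in\mathcal P_{\epsilon_n}}\prob_\gamma\{|\tilde\gamma(s,t)-\gamma(s,t)|\ge c\,\Delta_{\epsilon_n}(s,t)\}\ge2/5 .
\]
\item If $r\ge1$, the same holds for the event $\{\|\tilde\gamma-\gamma\|_{L^2}\ge c\,n^{-1/(4r)}\Delta^*_{\epsilon_n}\}$.
\item Every confidence interval for $\gamma(s,t)$ with coverage at least $0.9$ on $\mathcal P_{\epsilon_n}$ has length at least $c\,\Delta_{\epsilon_n}(s,t)$ with $\prob_{\gamma_0}$-probability at least $3/5$.
\end{enumerate}
\end{corollary}

\begin{remark}
In their computations, \citet{LWZ} use the bounded Sobolev sandwich family $\mathcal S(M_1,M_2)$. It contains every polynomial covariance function with supremum at most $M_1$ and Lipschitz constant at most $M_2$. If $\gamma_0\in C^2$ satisfies both bounds strictly, then $\mathcal P_\epsilon\subset\mathcal S(M_1,M_2)$ for $r=1$ and small $\zeta$. The lower bound therefore holds inside that family.
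\end{remark}

\subsection{Upper Bound}

The next result shows that positive semidefiniteness alone transports information away from the band.

\begin{theorem}\label{thm:upper}
Let $\epsilon>0$, $\gamma\in\mathcal N_\epsilon$ and $t-s>\delta$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $\delta'\in(0,\delta)$,
\[
|\gamma(s,t)-\gamma_0(s,t)|\le\frac{90\,\delta}{(\delta-\delta')^3}\,\Delta_{\epsilon,\delta'}(s,t).
\]
\item If $\kappa_p^2\le\epsilon$, then $|\gamma(s,t)-\gamma_0(s,t)|\le C\delta^{-2}p^6\Delta_\epsilon(s,t)$ for an absolute constant $C$.
\end{enumerate}
\end{theorem}

No rank, eigenvalue or identifiability condition is involved. For $\delta'=\delta/2$ the constant in (i) is $720\,\delta^{-2}$, and this order cannot be improved. To see this, take $\gamma_0\equiv1$, whose index is $4\epsilon$ for $\epsilon\le1$. The function $\gamma(s,t)=\cos\{\sqrt{2\epsilon}(s-t)/\delta\}$ belongs to $\mathcal N_\epsilon$, and $1-\gamma(0,1)\sim\epsilon/\delta^2$ as $\epsilon\to0$.

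\begin{corollary}\label{cor:basis}
Suppose a pilot estimate satisfies $\|\check\gamma-\gamma_0\|_\delta\le\epsilon$. Let $\mathcal S$ be any set of covariance functions that meets $\mathcal N_\epsilon$. Then every minimizer of $\|\gamma-\check\gamma\|_\delta$ over $\gamma\in\mathcal S$ obeys the bounds of Theorem \ref{thm:upper} multiplied by three.
\end{corollary}

Indeed, the minimizer lies in $\mathcal N_{3\epsilon}$, and Proposition \ref{prop:basic}(ii) applies. For example, $\mathcal S$ may consist of the step functions or linear B-spline surfaces on a fine grid that have a positive semidefinite coefficient matrix, since this set contains the interpolant of $\gamma_0$. Under the positivity constraint, local bases thus enjoy the same guarantee as analytic ones.

\subsection{Convergence Rate}

\begin{theorem}\label{thm:est}
Assume A.1 and A.2, and let $p=p_n$ satisfy $\kappa_p\le n^{-1/2}$ and $p^8/n\to0$. Suppose the data have a continuous covariance function $\gamma\in\mathcal N_{\epsilon_n}$, for instance $\gamma=\gamma_0$. Then, uniformly over all such laws, the estimator \eqref{eq:est} satisfies
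\[
\|\hat\gamma-\gamma\|_\delta=O_P(p^4\epsilon_n),\qquad
\sup_{t-s>\delta}\frac{|\hat\gamma(s,t)-\gamma(s,t)|}{\Delta_{\epsilon_n}(s,t)}=O_P(p^{10}).
\]
\end{theorem}

Combining this with Corollary \ref{cor:lower}, where $r$ may be taken arbitrarily large, gives our main conclusion.

\begin{corollary}\label{cor:main}
Assume A.1 and A.3. Let $\gamma_0\in C^\infty(\T^2)$, $t-s>\delta$ and $0<\nu<1$. All orders below are uniform over continuous $\gamma\in\mathcal N_{\epsilon_n}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item With $p=\lceil n^{\nu/10}\rceil$, the error of $\hat\gamma$ is $O_P\{n^\nu\Delta_{\epsilon_n}(s,t)\}$ at $(s,t)$ and $O_P(n^\nu\Delta^*_{\epsilon_n})$ in $L^2$.
\item If $\gamma_0$ is analytic on a neighborhood of $\T^2$ and $p=\lceil(\log n)^2\rceil$, then $n^\nu$ in \textup{(i)} can be replaced by $(\log n)^{20}$.
\item No estimator has error $o_P\{\Delta_{\epsilon_n}(s,t)\}$ at $(s,t)$, and none has error $O_P(n^{-\nu}\Delta^*_{\epsilon_n})$ in $L^2$.
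\end{enumerate}
\end{corollary}

The choices of $p$ do not depend on $\gamma_0$, whereas the competitors in (iii) may depend on it. A single estimator is therefore nearly optimal at all smooth covariance functions at once.

\begin{remark}
We have not tried to optimize the power of $p$. For $\gamma_0$ of finite smoothness, Theorems \ref{thm:lower} and \ref{thm:upper} still apply, but we do not claim matching rates. The error attainable on the band is then polynomially larger than $n^{-1/2}$, and shortening the windows may increase the index.
\end{remark}

\section{Applications}

We now evaluate the index. Rates refer to absolute errors, and $Z_1,Z_2,\ldots$ are uncorrelated with mean zero and unit variance.

\subsection{Finite-Rank and Mat\'ern Covariance Functions}

\begin{example}[Components visible in every window]
Let $X_0=\sum_{k\le K}Z_k\varphi_k$, where the $\varphi_k$ are continuous and linearly independent on every window $I$ of length $\delta$. By compactness, $\|h\|_\infty\le C\|h\|_I$ for all such $I$ and all $h\in\B$. Proposition \ref{prop:basic} gives $\Delta_{\epsilon_n}\asymp n^{-1/2}$.
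\end{example}

\begin{example}[A localized component]
Let $\delta<2/3$ and $X_0=Z_1+Z_2\varphi$, where $\varphi$ is smooth and vanishes on $[\delta/2,1]$. Take $s$ with $\varphi(s)\ne0$ and $t>3\delta/2$. Every window $J$ contains a zero of $\varphi$, so $\rho_\epsilon(t\mid J)\le2\sqrt\epsilon$. On the other hand, $\rho_\epsilon(s\mid[\delta/2,3\delta/2])\ge|\varphi(s)|$. Hence $\Delta_{\epsilon_n}(s,t)\asymp n^{-1/4}$, although the process has rank two and is a linear function of its values on $[0,\delta]$.
\end{example}

\begin{example}[Mat\'ern kernels]
Here $\B$ contains a positive multiple of every smooth function, including functions that vanish on a given window. Thus $\inf_\epsilon\Delta_\epsilon(s,t)>0$ whenever $t-s>\delta$. Locally uniform consistency then requires a further restriction, such as that of \citet{LinWang2022}.
\end{example}

\subsection{Analytic Covariance Functions}

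For $b>0$ and $\tau\ge\delta$, define
\begin{equation}\label{eq:theta}
\theta_b(\tau)=\frac{\int_\tau^\infty\{\cosh(\pi y/b)-\cosh(\pi\delta/b)\}^{-1/2}\,\mathrm dy}{\int_\delta^\infty\{\cosh(\pi y/b)-\cosh(\pi\delta/b)\}^{-1/2}\,\mathrm dy}.
\end{equation}
This function is convex in $\tau$ and decreases strictly from $1$ to $0$. For fixed $\tau>\delta$ it tends to zero as $b\to0$.

\begin{proposition}\label{prop:kernels}
Fix $s$ and $t$ with $\tau=t-s>\delta$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For the squared exponential kernel $\gamma_0(x,y)=e^{-(x-y)^2}$,
\[
\Delta_{\epsilon_n}(s,t)=n^{-1/2}\exp\Big[\{\arcosh(\tau/\delta)+o(1)\}\frac{\log n}{\log\log n}\Big].
\]
\item For the Cauchy kernel $\gamma_0(x,y)=\{1+(x-y)^2/b^2\}^{-1}$,
\[
\Delta_{\epsilon_n}(s,t)=n^{-\theta_b(\tau)/2+o(1)},\qquad\Delta^*_{\epsilon_n}=n^{-\theta_b(1)/2+o(1)}.
\]
\end{enumerate}
\end{proposition}

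In both cases the $o(1)$ term absorbs the logarithmic factor in Corollary \ref{cor:main}(ii). The displayed expressions are thus the local minimax rates, with exact constants in the exponents.

One may hope that a tight family would improve the Cauchy rate. Let $f_0(\xi)=(b/2)e^{-b|\xi|}$ be the spectral density of the Cauchy kernel. Let $\mathcal C_b$ consist of the stationary covariance functions whose spectral density lies between $f_0/2$ and $3f_0/2$. Its members are analytic, so it is $\T_\delta$-identifiable. It is a BSC family, because this set of densities is weakly sequentially compact in $L^1$.

\begin{proposition}\label{prop:family}
Assume A.1 and A.3, and let $\nu>0$. With $p=\lceil(\log n)^2\rceil$, the estimator \eqref{eq:est} satisfies $\|\hat\gamma-\gamma\|_{L^2}=O_P(n^{-\theta_b(1)/2+\nu})$ at every $\gamma\in\mathcal C_b$. Conversely, for every sequence of estimators $\tilde\gamma_n$ there is a fixed $\gamma\in\mathcal C_b$ such that
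\[
\limsup_{n\to\infty}\prob_\gamma\big\{\|\tilde\gamma_n-\gamma\|_{L^2}\ge n^{-\theta_b(1)/2-\nu}\big\}\ge1/2 .
\]
\end{proposition}

Knowing stationarity, analyticity and the spectral density within a constant factor therefore gives no better exponent than positivity alone.

\begin{remark}
Corollary 2(ii) of \citet{LWZ} states a squared $L^2$ error of order $n^{-r/(r+2)}$ at members of an identifiable BSC family that have Sobolev smoothness $r\ge2$. By Proposition \ref{prop:family}, no estimator achieves this at all members of a family containing $\mathcal C_b$ once $r/(r+2)>\theta_b(1)$. That corollary, and the theorem behind it, therefore need a further assumption. The gap is in their Claim 4, where the constant comes from a compactness argument at fixed $p$ and may tend to zero as $p$ grows.
\end{remark}

\section*{Appendix A: Harmonic Measure in a Strip}

Let $\Omega_b=\{z:|\mathrm{Im}\,z|<b/2\}$, and let $I$ be a closed real interval of length $\delta$ with midpoint $x_I$. The harmonic measure $\omega(\cdot,I)$ is the bounded harmonic function on $\Omega_b\setminus I$ with boundary values $1$ on $I$ and $0$ on $\partial\Omega_b$. For real $x\notin I$,
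\begin{equation}\label{eq:omega}
\omega(x,I)=\theta_b(2|x-x_I|).
\end{equation}
To see this, take $x_I=0$. The function $\cosh(2\pi z/b)$ maps the half-strip $\{\mathrm{Re}\,z>0,\ 0<\mathrm{Im}\,z<b/2\}$ onto the upper half-plane. By the Schwarz--Christoffel formula,
\[
z\mapsto\int_z^{+\infty}\{\cosh(2\pi w/b)-\cosh(\pi\delta/b)\}^{-1/2}\,\mathrm dw
\]
maps the half-strip onto a rectangle whose corners are the images of $ib/2$, $0$, $\delta/2$ and $\infty$. Its real part vanishes on the top edge of the half-strip, is constant on $[0,\delta/2]$, and has zero normal derivative on the rest of the boundary. Reflection in both axes and normalization give \eqref{eq:omega}.

We also need bounded functions that are as small as possible on $I$. For real $y$, the function $\tanh\{\pi(z-y)/(2b)\}$ maps $\Omega_b$ conformally onto the unit disc. The Green function is therefore $G(z,y)=-\log|\tanh\{\pi(z-y)/(2b)\}|$. The Green equilibrium measure of $I$ is a probability measure $\mu$ on $I$ with $\int G(z,y)\,\mathrm d\mu(y)=V\omega(z,I)$ on $\Omega_b$, for a constant $V>0$ \citep[Section II.5]{Saff1997}. Choose $y_{k1},\ldots,y_{kk}\in I$ whose empirical measures converge weakly to $\mu$, and put
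\[
F_k(z)=\prod_{j=1}^k\tanh\{\pi(z-y_{kj})/(2b)\}.
\]
Then $|F_k|\le1$ on $\Omega_b$, $F_k$ is real on the real line, and
\begin{equation}\label{eq:blaschke}
\|F_k\|_I\le e^{-kV\{1+o(1)\}},\qquad|F_k(x)|=e^{-kV\{\omega(x,I)+o(1)\}},
\end{equation}
the latter locally uniformly for real $x\notin I$. The second relation follows from weak convergence. For the first, apply weak convergence to the continuous kernel $\min(G,A)$ on $I^2$, and let $A\to\infty$ using Dini's theorem.

\section*{Appendix B: Technical Proofs}

\paragraph{Notation.} We write $f^{\otimes2}=f\otimes f$ and $f\vee g=f\otimes g+g\otimes f$. For kernels, $K\succeq K'$ means that $K-K'$ is positive semidefinite. The Cauchy--Schwarz inequality gives $\gamma_0\succeq h^{\otimes2}$ for $h\in\B$. The positive constants $c$ and $C$ may change from line to line. With $\mathsf T_k$ the Chebyshev polynomial, we use the classical bound
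\begin{equation}\label{eq:cheb}
|q(z)|\le\|q\|_{[-1,1]}\mathsf T_k(|z|)=\|q\|_{[-1,1]}\cosh(k\arcosh|z|)
\end{equation}
for polynomials $q$ of degree at most $k$ and real $|z|\ge1$.

\begin{proof}[Proof of Proposition \ref{prop:basic}]
On the closed linear span of the variables $X_0(y)$, $y\in\T$, consider the seminorm
\[
q(W)=\inf_a\Big[\sd\Big\{W-\sum_ya(y)X_0(y)\Big\}+\sqrt\epsilon\|a\|_1\Big].
\]
If $h\in\B$ and $\|h\|_I\le\sqrt\epsilon$, then $h(x)\le q\{X_0(x)\}$. Conversely, the Hahn--Banach theorem gives a linear functional $\Lambda$ with $|\Lambda|\le q$ and $\Lambda\{X_0(x)\}=q\{X_0(x)\}$. Since $q\le\sd$, we have $\Lambda=\cov(Z,\cdot)$ with $\sd(Z)\le1$. Since $q\{X_0(y)\}\le\sqrt\epsilon$ for $y\in I$, the function $h=\Lambda\{X_0(\cdot)\}$ is feasible. This proves (i). Parts (ii) and (iii) follow directly from \eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
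Constants in this proof depend only on $r$, $\zeta$ and $\|\gamma_0\|_{C^{2r}}$, and $\epsilon\le1$. The process $X_0$ is $r$ times continuously differentiable in mean square, so $\B$ is bounded in $C^r(\T)$.

Choose $s<u_1\le u_2<t-\delta$ that attain at least half of the supremum defining $\Delta_\epsilon(s,t)$, and let $I_i=[u_i,u_i+\delta]$. Proposition \ref{prop:basic}(i) gives $h_1,h_2\in\B$ with $\|h_i\|_{I_i}\le\sqrt\epsilon$, $h_1(s)\ge0$, $h_2(t)\ge0$ and
\begin{equation}\label{eq:gap}
\{h_1(s)+\sqrt\epsilon\}\{h_2(t)+\sqrt\epsilon\}\ge\Delta_\epsilon(s,t)/2 .
\end{equation}
We next choose $\eta>0$ such that $\eta\le\delta$, $2\eta\le t-s-\delta$ and
\begin{equation}\label{eq:small}
|h_i^{(j)}(x)|\le C\sqrt\epsilon\,\eta^{-j}\quad\text{for }0\le j\le r\text{ and }x\in\T\text{ with }\operatorname{dist}(x,I_i)\le2\eta .
\end{equation}
If $r=0$, continuity allows this with $C=2$ and $\eta$ small. If $r\ge1$, take $\eta=\epsilon^{1/(2r)}$. The two restrictions on $\eta$ then hold for small $\epsilon$, and \eqref{eq:small} follows from Claim \ref{claim:taylor} with $\ell=\eta$.

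Let $v_i$ be the point of $[s+\eta,t-\delta-\eta]$ nearest to $u_i$, so that $v_1\le v_2$ and $|v_i-u_i|\le\eta$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
\[
\psi_i^-(x)=\psi\Big(\frac{v_i-x}\eta\Big),\quad\psi_i^+(x)=\psi\Big(\frac{x-v_i-\delta}\eta\Big),\quad h_i^\pm=\psi_i^\pm h_i,\quad h_i^0=h_i-h_i^--h_i^+,
\]
\[
\chi_1=\sqrt\epsilon\,\psi_1^-,\qquad\chi_2=\sqrt\epsilon\,\psi_2^+,\qquad f_1=h_1^-+\chi_1,\qquad f_2=h_2^++\chi_2 .
\]
By \eqref{eq:small} and Leibniz's rule, $\|h_i^0\|_\infty\le C\sqrt\epsilon$, and the functions $h_i^\pm$, $h_i^0$, $\chi_i$ and $f_i$ have $C^r$ norm at most $C$. Define
\begin{align*}
G_i&=\gamma_0+2(h_i^0)^{\otimes2}+\chi_i^{\otimes2}-h_i^-\vee h_i^+\\
&=(\gamma_0-h_i^{\otimes2})+(h_i^-+h_i^0)^{\otimes2}+(h_i^++h_i^0)^{\otimes2}+(h_i^0)^{\otimes2}+\chi_i^{\otimes2}.
\end{align*}
Every term in the second line is positive semidefinite. Since $f_1=(h_1^-+h_1^0)-h_1^0+\chi_1$, the Cauchy--Schwarz inequality gives $G_1\succeq f_1^{\otimes2}/3$. Likewise $G_2\succeq f_2^{\otimes2}/3$. Therefore
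\[
\bar\gamma_\pm=\tfrac12(G_1+G_2)\pm\tfrac16f_1\vee f_2\ \succeq\ \tfrac16(f_1\pm f_2)^{\otimes2}
\]
are covariance functions.

The kernels $h_i^-\vee h_i^+$ vanish on $\T_\delta$, and so does $f_1\vee f_2$ because $v_1\le v_2$. Hence $\|\bar\gamma_\pm-\gamma_0\|_\delta\le C\epsilon$. Also $\|\bar\gamma_\pm-\gamma_0\|_{C^r}\le C$, and \eqref{eq:gap} gives
\[
\bar\gamma_+(s,t)-\bar\gamma_-(s,t)=f_1(s)f_2(t)/3\ge\Delta_\epsilon(s,t)/6 .
\]
For a small constant $\lambda\in(0,1]$, the covariance functions $\gamma_0+\lambda(\bar\gamma_\pm-\gamma_0)$ are within $\epsilon/2$ of $\gamma_0$ on the band and within $\zeta/2$ in $C^r$. Let $\gamma_\pm$ be their tensor Bernstein polynomials of sufficiently high degree $d$. The Bernstein polynomial of a covariance function $\gamma$ has the form $\sum_{j,k}\gamma(j/d,k/d)\beta_j(x)\beta_k(y)$, so it is again a covariance function. It converges to $\gamma$ in $C^r$ when $\gamma\in C^r$ \citep{Kingsley1951}. This proves (i).

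For (ii), apply Claim \ref{claim:taylor} to $f_1$ with $j=0$, $x=s$ and $K=[s,s+c\eta]$. For small $c$ its last term is at most $\sqrt\epsilon/2\le f_1(s)/2$, so $\|f_1\|_{L^2}\ge c\sqrt\eta f_1(s)$. In the same way $\|f_2\|_{L^2}\ge c\sqrt\eta f_2(t)$. The supports of $f_1$ and $f_2$ are disjoint, and we obtain
\[
\|\gamma_+-\gamma_-\|_{L^2}\ge c\,\eta\,\Delta_\epsilon(s,t)\qquad\text{whenever }\eta\le\delta\text{ and }t-s-\delta\ge2\eta .
\]
If instead $0<t-s-\delta<2\eta$, then $s$ and $t$ are within $2\eta$ of every admissible window, and Claim \ref{claim:taylor} gives $\Delta_\epsilon(s,t)\le C\epsilon\le C\Delta_\epsilon(0,1)$. For small $\epsilon$, some pair with $t-s-\delta\ge2\eta$ therefore has index at least $c\Delta^*_\epsilon$.
\end{proof}

\begin{claim}\label{claim:taylor}
Let $r\ge1$ and $f\in C^r(\T)$. If $K\subset\T$ is an interval of length $\ell$ and $x\in\T$ is within $2\ell$ of $K$, then for $0\le j\le r$,
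\[
\ell^j|f^{(j)}(x)|\le C_r\ell^{-1/2}\|f\|_{L^2(K)}+C_r\ell^r\|f^{(r)}\|_\infty .
\]
\end{claim}

\begin{proof}
The case $j=r$ is trivial. Let $q$ be the Taylor polynomial of $f$ at $x$ of degree $r-1$, so that $\|f-q\|_K\le(3\ell)^r\|f^{(r)}\|_\infty$. After rescaling $K$ to unit length, the equivalence of norms on polynomials of degree less than $r$ gives $\ell^j|q^{(j)}(x)|\le C_r\ell^{-1/2}\|q\|_{L^2(K)}$. Finally, $q^{(j)}(x)=f^{(j)}(x)$ for $j<r$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lower}]
Given the times, one subject's observations under $\gamma$ and $\gamma'$ are centered Gaussian vectors with covariance matrices $\Sigma,\Sigma'\succeq\sigma^2\mathbf I$. Their symmetrized Kullback--Leibler divergence is
\[
\tfrac12\operatorname{tr}\{(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}\}\le m^2\|\gamma-\gamma'\|_\delta^2/(2\sigma^4).
\]
Pinsker's inequality then bounds the total variation distance by
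\begin{equation}\label{eq:tv}
\mathrm{TV}(\prob_\gamma,\prob_{\gamma'})\le\sqrt n\,m\|\gamma-\gamma'\|_\delta/(2\sigma^2).
\end{equation}
Apply Theorem \ref{thm:lower} with $\epsilon=c_0\epsilon_n$, where $c_0=\min\{1,\sigma^2/(5m)\}$. Then $\Delta_\epsilon\ge c_0\Delta_{\epsilon_n}$ and $\mathrm{TV}(\prob_{\gamma_\pm},\prob_{\gamma_0})\le1/10$. Every test between $\gamma_+$ and $\gamma_-$ has an error probability of at least $2/5$, which gives (i) and (ii). Under $\gamma_0$, the interval in (iii) contains each of $\gamma_\pm(s,t)$ with probability at least $0.8$. It thus contains both with probability at least $0.6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We reduce the problem to two matrices that agree exactly on a chain of blocks. Let $d=\delta-\delta'$, $N=\lceil(t-s-\delta)/d\rceil$ and $\ell=(t-s-\delta)/N$. Then $N\le1/d$ and $\ell\le d$, and $\ell\ge d/2$ if $N\ge2$. Define
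\[
B_k=[s+k\ell,\,s+k\ell+\delta]\quad(0\le k\le N),\qquad I_k=[s+k\ell,\,s+k\ell+\delta']\quad(1\le k\le N).
\]
We have $s\in B_0$, $t\in B_N$ and $I_k\subset B_{k-1}\cap B_k\cap(s,t)$. Each block $B_j$ meets at most $\min(N,2\delta/\ell+1)\le5\delta/d$ of the windows $I_k$.

Fix $\nu>0$. Choose weights $a_k$ and $b_k$ on $I_k$ that attain $\rho_\epsilon(s\mid I_k)$ and $\rho_\epsilon(t\mid I_k)$ in \eqref{eq:rho} within a factor $1+\nu$. Let $S$ be the finite set consisting of $s$, $t$ and the supports of all these weights, and let $S_k=S\cap B_k$. With the convention $0/0=0$, define the positive function
\[
w(x)=1\{x\in\{s,t\}\}+\sum_{k=1}^N\Big(\frac{|a_k(x)|}{\|a_k\|_1}+\frac{|b_k(x)|}{\|b_k\|_1}\Big),\qquad x\in S .
\]
Its sum over any $S_j$ is at most $W=15\delta/d$.

Regard kernels as matrices indexed by $S$. Put $D=\gamma-\gamma_0$ and $H=\epsilon W\operatorname{diag}\{1/w(x)\}$. For a vector $z$ supported on one $S_j$, the Cauchy--Schwarz inequality gives
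\[
z^\top Dz\le\epsilon\|z\|_1^2\le\epsilon W\sum_xz(x)^2/w(x)=z^\top Hz .
\]
So $H-D$ is positive semidefinite on each $S_j$.

Join two points of $S$ if they lie in a common block. Every clique of this graph lies in a block, namely one containing its two extreme points. The graph is chordal, because the two neighbors of the leftmost vertex of a cycle are joined. A partial matrix with a chordal pattern that is positive semidefinite on every clique has a positive semidefinite completion \citep{Grone1984}. Hence there is $F\succeq0$ that equals $H-D$ on every $S_j\times S_j$. The matrices
\[
K_0=\gamma_0+H,\qquad K_1=\gamma+F
\]
are positive semidefinite and agree on every $S_j\times S_j$. Moreover,
\[
K_1(s,t)-K_0(s,t)=D(s,t)+F(s,t),\qquad|F(s,t)|\le\{F(s,s)F(t,t)\}^{1/2}\le2W\epsilon .
\]

We now apply Claim \ref{claim:chain}. By the definition of $w$, we have $\sum_xa_k(x)^2/w(x)\le\|a_k\|_1^2$. Using $a_k$ as the coefficients of an approximation from $S_{k-1}\cap S_k$, we get
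\[
d_k(s)^2\le\sd^2\Big\{X_0(s)-\sum_ya_k(y)X_0(y)\Big\}+\epsilon W(1+\|a_k\|_1^2)\le W(1+\nu)^2\rho_\epsilon(s\mid I_k)^2 .
\]
The same argument with $b_k$ bounds $d_k(t)$. Letting $\nu\to0$ yields
\[
|D(s,t)|\le4N^2W\Delta_{\epsilon,\delta'}(s,t)+2W\epsilon\le6N^2W\Delta_{\epsilon,\delta'}(s,t)\le90\,\delta d^{-3}\Delta_{\epsilon,\delta'}(s,t).
\]
This is (i). Part (ii) follows from (i) and Claim \ref{claim:window}.
\end{proof}

\begin{claim}\label{claim:chain}
Let $K_0$ and $K_1$ be positive semidefinite matrices indexed by a finite set $S$ that agree on $S_k\times S_k$ for $k=0,\ldots,N$. Write $K_0(x,y)=\langle\mathbf u_x,\mathbf u_y\rangle$, and let $d_k(x)$ be the distance from $\mathbf u_x$ to $V_k=\operatorname{span}\{\mathbf u_y:y\in S_{k-1}\cap S_k\}$. If $s\in S_0$ and $t\in S_N$, then
\[
|K_1(s,t)-K_0(s,t)|\le4\sum_{1\le k\le l\le N}d_k(s)\,d_l(t).
\]
\end{claim}

\begin{proof}
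Write also $K_1(x,y)=\langle\mathbf v_x,\mathbf v_y\rangle$, with all vectors in $\mathbb R^{|S|}$. For each $k$ there is an orthogonal matrix $O_k$ with $\mathbf v_x=O_k\mathbf u_x$ for $x\in S_k$. Put $U_k=O_{k-1}^\top O_k$, so that $K_1(s,t)=\langle\mathbf u_s,U_1\cdots U_N\mathbf u_t\rangle$.

The matrix $U_k$ is orthogonal and fixes $V_k$ pointwise. Thus $A_k=U_k-\mathbf I$ satisfies $\|A_k\|\le2$ and $A_k=Q_kA_kQ_k$, where $Q_k$ is the projection onto $V_k^\perp$. Expand $\prod_k(\mathbf I+A_k)$ and group the terms by their first and last factor other than $\mathbf I$. This gives
\[
U_1\cdots U_N-\mathbf I=\sum_kA_k+\sum_{k<l}A_kU_{k+1}\cdots U_{l-1}A_l .
\]
Pair both sides with $\mathbf u_s$ and $\mathbf u_t$, and use $\|Q_k\mathbf u_x\|=d_k(x)$.
\end{proof}

\begin{claim}\label{claim:window}
If $\kappa_p^2\le\epsilon$ and $\delta'=\delta\{1-1/(2p^2)\}$, then $\Delta_{\epsilon,\delta'}(s,t)\le81\Delta_{\epsilon,\delta}(s,t)$ for $t-s>\delta$.
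\end{claim}

\begin{proof}
Let $I'\subset I$ have lengths $\delta'$ and $\delta$. Every point of $I$ is within $\delta'/p^2$ of $I'$. Suppose $h\in\B$ and $\|h\|_{I'}\le\sqrt\epsilon$. Since $\|h-\Pi_ph\|_\infty\le\kappa_p\le\sqrt\epsilon$, inequality \eqref{eq:cheb} gives
\[
\|h\|_I\le\sqrt\epsilon+2\sqrt\epsilon\,\mathsf T_p(1+2/p^2)\le(1+2\cosh2)\sqrt\epsilon\le9\sqrt\epsilon .
\]
Applying Proposition \ref{prop:basic}(i) to $h/9$ shows that $\rho_\epsilon(x\mid I')\le9\rho_\epsilon(x\mid I)$. Now let $u'\mapsto u$ be the increasing affine map from $(s,t-\delta')$ onto $(s,t-\delta)$. It preserves order and satisfies $[u',u'+\delta']\subset[u,u+\delta]$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Let $g$ be the density of $(T_{11},T_{12})$ and $\|\cdot\|_g$ the norm of $L^2(g)$. Let $\langle\cdot,\cdot\rangle_n$ denote the average of products over all triples $(i,j,l)$ with $j\ne l$, and let $\|\cdot\|_n$ be its seminorm. Write $\Gamma_{ijl}=Y_{ij}Y_{il}$.

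Let $\mathcal Q$ be the span of the $\phi_k\otimes\phi_l$ with $k,l\le p$. Let the vector $\boldsymbol\Psi$ list an $L^2(g)$-orthonormal basis of $\mathcal Q$. Then $\int\|\boldsymbol\Psi\|_2^2\,g=p^2$, and $\|\boldsymbol\Psi\|_2^2\le Cp^6$ on $\T_\delta$ by Claim \ref{claim:nik}. Put $\mathbf z=\langle\Gamma-\gamma,\boldsymbol\Psi\rangle_n$, which has mean zero. Independence across subjects, Jensen's inequality within subjects and A.2 give
\[
\E\|\langle\boldsymbol\Psi,\boldsymbol\Psi^\top\rangle_n-\mathbf I\|_{\mathrm F}^2\le Cp^8/n\to0,\qquad\E\|\mathbf z\|_2^2\le Cp^2/n .
\]
With probability tending to one, therefore, $\|q\|_n^2\ge\|q\|_g^2/2$ for all $q\in\mathcal Q$. On this event the minimum in \eqref{eq:est} is attained.

The covariance function $\gamma_p$ of $\Pi_pX_0$ is feasible in \eqref{eq:est}, and $\|\gamma_p-\gamma_0\|_\infty\le C\kappa_p$. Hence $\|\gamma_p-\gamma\|_\delta\le C\epsilon_n$. For $q=\hat\gamma-\gamma_p$, comparing the criterion at $\hat\gamma$ and at $\gamma_p$ gives
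\[
\|q\|_n^2\le2\langle\Gamma-\gamma_p,q\rangle_n\le2\|\mathbf z\|_2\|q\|_g+C\epsilon_n\|q\|_n .
\]
So $\|q\|_g=O_P(p\epsilon_n)$, and Claim \ref{claim:nik} gives $\|q\|_\delta=O_P(p^4\epsilon_n)$. This proves the first assertion.

For a large constant $A$, both $\hat\gamma$ and $\gamma$ now belong to $\mathcal N_\epsilon$ with $\epsilon=Ap^4\epsilon_n$, with probability as close to one as desired for large $n$. Apply Theorem \ref{thm:upper}(ii) to each of them and use $\Delta_\epsilon\le Ap^4\Delta_{\epsilon_n}$. All constants depend only on $\gamma_0$, $\delta$, $M$ and the bounds in A.1.
\end{proof}

\begin{claim}\label{claim:nik}
Under A.1, $\|q\|_\delta\le Cp^3\|q\|_g$ for all $q\in\mathcal Q$.
\end{claim}

\begin{proof}
For $(x,y)\in\T_\delta$ with $x\le y$, the reference times compatible with $x$ and $y$ form an interval of length $\min\{1-\delta,\,x,\,1-y,\,\delta-(y-x)\}$. Hence $g(z)\ge c\operatorname{dist}(z,\partial\T_\delta)$ on $\T_\delta$.

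The band is a convex body, so Markov's inequality gives $|\nabla q|\le Cp^2\|q\|_\delta$ on it \citep{Wilhelmsen1974}. Let $z_0$ maximize $|q|$ on the band. Then $|q|\ge\|q\|_\delta/2$ on the set $K=z_0+cp^{-2}(\T_\delta-z_0)\subset\T_\delta$. It follows that
\[
\|q\|_g^2\ge c\|q\|_\delta^2\int_K\operatorname{dist}(z,\partial K)\,\mathrm dz\ge cp^{-6}\|q\|_\delta^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:kernels}]
Put $L=\log(1/\epsilon)$. For an admissible pair of windows $I$ and $J$, the midpoints satisfy
\begin{equation}\label{eq:mid}
(x_I-s)+(t-x_J)\le\tau .
\end{equation}
The central choice $x_I=x_J=(s+t)/2$ is admissible and makes both terms equal to $\tau/2$.

(i) Expanding $e^{2xy}$ shows that $\B$ consists of the functions
\[
h(x)=e^{-x^2}\sum_{j\ge0}\alpha_j(2^j/j!)^{1/2}x^j,\qquad\sum_j\alpha_j^2\le1 .
\]
There is $k=\{1+o(1)\}L/\log L$ with $\sum_{j>k}2^j/j!\le\epsilon$. For this $k$, the function $e^{x^2}h(x)$ is within $\sqrt\epsilon$ of a polynomial of degree $k$ on $\T$. By \eqref{eq:cheb} and Proposition \ref{prop:basic}(i), for $x\notin I$,
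\begin{equation}\label{eq:se}
\rho_\epsilon(x\mid I)\le C\sqrt\epsilon\exp\{k\arcosh(2|x-x_I|/\delta)\}.
\end{equation}
Conversely, $h(x)=\sqrt\epsilon\,e^{-x^2}\mathsf T_k\{2(x-x_I)/\delta\}$ satisfies $\|h\|_I\le\sqrt\epsilon$ and $\sum_j\alpha_j^2\le\epsilon C^kk!$. It belongs to $\B$ for some $k=\{1+o(1)\}L/\log L$. With this $k$, the reverse of \eqref{eq:se} holds with another constant.

Since $\arcosh$ is concave and increasing, \eqref{eq:mid} shows that the central choice maximizes the sum of the two exponents. Thus
\[
\Delta_\epsilon(s,t)=\epsilon\exp[\{2\arcosh(\tau/\delta)+o(1)\}L/\log L].
\]
Setting $L=(\log n)/2$ proves (i).

(ii) Here $\B$ consists of the restrictions to $\T$ of the real functions $h(x)=\int e^{i\xi x}\alpha(\xi)\,\mathrm d\xi$ with $\int|\alpha|^2/f_0\le1$. For each $b'<b$, these functions are holomorphic and uniformly bounded on $\Omega_{b'}$. The two-constants theorem and \eqref{eq:omega} give
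\[
\rho_\epsilon(x\mid I)\le C_{b'}\,\epsilon^{\theta_{b'}(2|x-x_I|)/2}.
\]
As $\theta_{b'}$ is convex and decreasing, \eqref{eq:mid} yields $\Delta_\epsilon(s,t)\le C_{b'}^2\epsilon^{\theta_{b'}(\tau)}$ and $\Delta_\epsilon^*\le C_{b'}^2\epsilon^{\theta_{b'}(1)}$. Letting $b'\uparrow b$ gives the upper bounds.

For the lower bounds, let $I$ be the central window and put $h=cF_k(z)/(z^2+b^2)$. The $L^2$ norms of $h$ on horizontal lines in $\Omega_b$ are at most $Cc$. By the Paley--Wiener theorem, $h\in\B$ for a small $c\le b^2$ that does not depend on $k$. Fix $\nu>0$ and take $k=\lceil(1+\nu)L/(2V)\rceil$. By \eqref{eq:blaschke}, for small $\epsilon$ we have $\|h\|_I\le\sqrt\epsilon$, and both $|h(s)|$ and $|h(t)|$ are at least $\epsilon^{(1+2\nu)\theta_b(\tau)/2}$. Hence $\Delta_\epsilon(s,t)\ge\epsilon^{(1+2\nu)\theta_b(\tau)}$. The pair $(s,t)=(0,1)$ gives the bound for $\Delta^*_\epsilon$.
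\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:family}]
Let $\gamma_0$ be the Cauchy kernel. By Proposition \ref{prop:basic}(iii), the index of any $\gamma\in\mathcal C_b$ is at most $3/2$ times that of $\gamma_0$. The first assertion follows from Proposition \ref{prop:kernels}(ii) and Corollary \ref{cor:main}(ii), applied at $\gamma$.

For the second, take $I=[-\delta/2,\delta/2]$ in Appendix A and put
\[
D_k(z)=F_k(z/2)F_k(-z/2)/(z^2+4b^2).
\]
This function is even, real on the real line and holomorphic for $|\mathrm{Im}\,z|<b$. There it satisfies $|D_k(x+iy)|\le1/(x^2+3b^2)$. Shifting the contour shows that its Fourier transform is bounded by $Ce^{-b|\xi|}$, uniformly in $k$. So for a small $c_1>0$ and every sequence of signs $\vartheta$,
\[
\gamma_\vartheta(s,t)=\gamma_0(s,t)+c_1\sum_{k\ge1}\vartheta_kk^{-2}D_k(s-t)
\]
belongs to $\mathcal C_b$. Regard $D_k$ as the kernel $D_k(s-t)$. By \eqref{eq:omega}, \eqref{eq:blaschke} and the continuity of $\theta_b$ at $1$,
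\[
\|D_k\|_\delta\le e^{-2kV\{1+o(1)\}},\qquad\|D_k\|_{L^2(\T^2)}\ge e^{-2kV\{\theta_b(1)+o(1)\}}.
\]

Choose $\nu'>0$ with $(1-\nu')\{\theta_b(1)+2\nu\}>\theta_b(1)$, and let $n_k=\lceil e^{4kV(1-\nu')}\rceil$. For large $k$, changing the sign $\vartheta_k$ moves $\gamma_\vartheta$ by at least $2n_k^{-\theta_b(1)/2-\nu}$ in $L^2$. By \eqref{eq:tv}, it changes the law of $n_k$ subjects by $o(1)$ in total variation, uniformly in $\vartheta$. For independent fair signs, therefore,
\[
\E_\vartheta\,\prob_{\gamma_\vartheta}\big\{\|\tilde\gamma_{n_k}-\gamma_\vartheta\|_{L^2}\ge n_k^{-\theta_b(1)/2-\nu}\big\}\ge1/2-o(1).
\]
By the reverse Fatou lemma, the limit superior of these probabilities is at least $1/2$ for some $\vartheta$.
\end{proof}

\end{document}
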